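# Sharp Infinity-Norm Rates for Kernel Importance Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far one can improve the infinity-norm analysis of the KuLSIF density ratio estimator, which underlies importance weighted kernel Bayes' rule. With $n$ samples and a source condition of order $\beta$, the known rate is $n^{-\beta/(2\beta+2)}$. This is optimal for the worst bounded kernel. However, the minimax rate becomes $n^{-\beta/(2\beta+1)}$, with no logarithmic factor, as soon as the metric entropy of the features has exponent below $2+1/\beta$. We find the minimax exponent for every polynomial entropy and eigenvalue decay, together with the exact worst-case exponent of KuLSIF. The two differ: KuLSIF can be polynomially suboptimal under oracle tuning, even for Lipschitz features on $[0,1]^3$. A chained stochastic gradient estimator attains the minimax exponent from the same inputs. Finally, for a fixed kernel and a known data distribution, we characterize the minimax error up to one logarithm under a positivity condition.

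## 1 Introduction

Importance weighting allows a sample from one distribution to stand in for a sample from another. The weights are values of a density ratio, which must usually be estimated. An error bound in infinity norm is especially useful, since it controls all weights at once.

Our starting point is *importance weighted kernel Bayes' rule (IW-KBR)*, introduced by Xu et al. (2022) as a stable version of the rule of Fukumizu et al. (2013). It estimates the ratio of the prior to the data distribution by *KuLSIF* (Kanamori et al., 2012). Theorem 3.4 of Xu et al. gives KuLSIF the infinity-norm rate $n^{-\alpha\beta/(\beta+1)}$ when the ratio has smoothness $\beta$ and the prior embedding has error $n^{-\alpha}$. For an embedding computed from $n$ prior samples, this is $n^{-\beta/(2\beta+2)}$. They leave open how this bound relates to the entropy-based $L^2$ analysis of Kanamori et al.

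Their proof passes through the RKHS norm. Other work obtains the same exponent in that norm (Gizewski et al., 2022; Liu and Guo, 2026), or improves it under an additional source condition on the features (Nguyen et al., 2023). We know of no matching infinity-norm lower bounds for this problem.

In the present work, we find the exact exponents. Let $p\in(0,1]$ be the exponent of the effective dimension, and let $\gamma\in(0,\infty]$ be that of the metric entropy of the features. The choice $(p,\gamma)=(1,\infty)$ adds nothing to the assumptions of Xu et al. With a sampled prior, the minimax exponent and the exponent of optimally tuned KuLSIF are, respectively,

$$
\rho_*=\min\left\{\frac{\beta}{2\beta+1},\ \frac{\beta+p/\gamma}{2\beta+1+p}\right\},\qquad
\rho_K=\min\left\{\frac{\beta}{2\beta+1+p(1-2/\gamma)_+},\ \frac{2\beta}{2\beta+2+p}\right\}. \tag{1}
$$

For example, $\beta=1/4$ and $p=1$ give the following exponents.

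| Entropy exponent | Xu et al. | KuLSIF, exact | Minimax |
|---|---|---|---|
| $\gamma\le2$ | $1/10$ | $1/7$ | $1/6$ |
| $\gamma=4$ | $1/10$ | $1/8$ | $1/6$ |
| $\gamma=\infty$ | $1/10$ | $1/10$ | $1/10$ |

Section 2 fixes the setting. Section 3 introduces the optimal estimator and states the upper and lower bounds behind (1). Section 4 treats a fixed kernel and data distribution, and Section 5 discusses related work. Proofs are in the appendices.

## 2 Background and preliminaries

**Kernel mean embeddings:** Let $k$ be a measurable kernel on $\mathcal Z$ with separable RKHS $\mathcal H$, norm $\|\cdot\|$ and feature map $\phi$. For a data distribution $P$ and a prior $\Pi$, put

$$m_P=\mathbb E_P[\phi(Z)],\qquad m_\Pi=\mathbb E_\Pi[\phi(Z)],\qquad C=\mathbb E_P[\phi(Z)\otimes\phi(Z)],\qquad C_\eta=C+\eta I .$$

We observe independent samples $z_1,\dots,z_n\sim P$ and $u_1,\dots,u_n\sim\Pi$. They give the empirical versions $\hat C$ and $\hat m_\Pi$.

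**Density ratio estimation:** If $r_0=d\Pi/dP$ belongs to $\mathcal H$, then $Cr_0=m_\Pi$. KuLSIF solves a regularized empirical version of this equation:

$$\tilde r_\eta=(\hat C+\eta I)^{-1}\hat m_\Pi,\qquad \hat r_\eta=\max(0,\tilde r_\eta).$$

**Measures of capacity:** The effective dimension is $\mathcal N(\eta)=\operatorname{tr}(CC_\eta^{-1})$. The entropy $H(\epsilon)$ is the logarithm of the least number of balls of radius $\epsilon$ in $\mathcal H$ that cover $\phi(\mathcal Z)$. It depends only on the kernel.

**Lower rates:** We call $\epsilon_n$ a *lower rate* for a class of pairs $(P,\Pi)$ if there is $c>0$ with the following property. For all large $n$ and every estimator $\hat r$, some pair in the class gives $\|\hat r-r_0\|_\infty\ge c\epsilon_n$ with probability at least $1/4$.

The symbols $\lesssim$ and $\asymp$ hide constants independent of $n$, $P$ and $\Pi$. The symbol $\approx$ also hides powers of $\log n$. We write $\rho_0=\beta/(2\beta+1)$ and $1/\infty=0$.

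## 3 Optimal Importance Weights

In this section, we construct the optimal estimator, give matching lower bounds, and compare it with KuLSIF.

### 3.1 Chained Importance Weights

Rescale the kernel so that $\|\phi(z)\|\le1$. The building block is one pass of stochastic gradient descent on the unpenalized KuLSIF objective:

$$f_0=0,\qquad f_t=f_{t-1}+s\big(\hat m_\Pi-f_{t-1}(z_t)\phi(z_t)\big). \tag{2}$$

Each $z_t$ is used once, so the mean of $f_t$ follows the population recursion exactly. This removes a bias that KuLSIF incurs by inverting $\hat C+\eta I$.

Next, we split each feature into scales. Put $\pi_0(z)=0$. For $j\ge1$, let $\pi_j(z)$ be a point nearest to $\phi(z)$ in a minimal $2^{-j}$-net of $\phi(\mathcal Z)$. With the *links* $v_j(z)=\pi_j(z)-\pi_{j-1}(z)$,

$$\phi(z)=\sum_{j=1}^Jv_j(z)+\big(\phi(z)-\pi_J(z)\big). \tag{3}$$

Coarse links are few, and each can be estimated at nearly the pointwise rate. Fine links are numerous but short, so they can be regularized more heavily.

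> **Algorithm 1: Chained Importance Weights**
>
> **Input:** Sample $z_1,\dots,z_n$, embedding $\hat m_\Pi$, smoothness $\beta$, depth $J$, block counts $M_1,\dots,M_J$, step size $s_*$.
>
> 1. For each $j\le J$, form $M_j$ disjoint blocks of size $N_j=\lfloor n/M_j\rfloor$. Run (2) on each block with $s=\frac12N_j^{-2\rho_0}$, obtaining $f^{j,1},\dots,f^{j,M_j}$.
> 2. Run (2) on the whole sample with $s=s_*$, obtaining $f^*$.
> 3. Return
> $$\hat r(z)=\max\Big(0,\ \sum_{j=1}^J\operatorname*{median}_{i\le M_j}\langle v_j(z),f^{j,i}\rangle+\langle\phi(z)-\pi_J(z),f^*\rangle\Big).$$

The prior enters only through $\hat m_\Pi$, so the algorithm can replace the KuLSIF step of IW-KBR.

### 3.2 Convergence Analysis

We use four assumptions.

**Assumption 3.1.** $\|\phi(z)\|\le\kappa$ for all $z\in\mathcal Z$.

**Assumption 3.2.** The ratio $r_0\in\mathcal H$ is nonnegative, and $r_0=C^\beta g$ with $\|g\|\le\zeta$, for given $\beta\in(0,1/2]$.

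**Assumption 3.3.** $\mathcal N(\eta)\le Q\eta^{-p}$ for all $\eta>0$, for given $p\in(0,1]$.

**Assumption 3.4.** $H(\epsilon)\le A\epsilon^{-\gamma}$ for all $\epsilon>0$, for given $\gamma\in(0,\infty]$. The value $\gamma=\infty$ means that nothing is assumed.

The first two are the boundedness and source conditions of Xu et al. Assumption 3.3 always holds with $p=1$. Assumption 3.4 holds for every $\gamma>0$ if $\phi$ is Hölder continuous on a bounded subset of $\mathbb R^d$. Large $\gamma$ arises when the latent variable is a function. For instance, a Gaussian kernel on a Sobolev ball of order $\nu$ in $L^2([0,1]^d)$ has $\gamma=d/\nu$.

Let $\mathcal P$ be the class of pairs satisfying Assumptions 3.2 and 3.3. In the lower bounds of this section, $\zeta$, $Q$ and $A$ are sufficiently large constants. We begin with two limits that apply to ordinary kernels.

**Proposition 3.5.** *Suppose that $k$ is bounded and nonnegative, and that two points with $k(z,z')>0$ have linearly independent features.*

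*(a) If the prior is known only through an arbitrary vector within $n^{-\alpha}$ of $m_\Pi$, then $n^{-\alpha\beta/(\beta+1)}$ is a lower rate for $\mathcal P$.*

*(b) If the prior is sampled, then $n^{-\rho_0}$ is a lower rate for $\mathcal P$.*

By (a), no estimator improves on Xu et al. when only the size of the embedding error is known. From now on the prior is sampled, as in Kanamori et al. and in the first experiment of Xu et al.

**Theorem 3.6.** *Suppose Assumptions 3.1–3.4, and fix $\delta\in(0,1)$. Run Algorithm 1 with the parameters (5) of Appendix B.1. For large $n$, with probability at least $1-\delta$,*

$$\|\hat r-r_0\|_\infty\lesssim n^{-\rho_*}.$$

*An additional factor $\log n$ appears when $\gamma=2+1/\beta$.*

**Theorem 3.7.** *For every $\gamma\in(0,\infty]$, there is a kernel satisfying Assumptions 3.1 and 3.4 for which $n^{-\rho_*}$ is a lower rate for $\mathcal P$, for all $\beta$ and $p$. If $p=1$ and $2+1/\beta<\gamma<\infty$, the rate is divided by a power of $\log n$.*

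The proofs are in Appendices B.1 and B.2. We have $\rho_*=\rho_0$ exactly when $\gamma\le2+1/\beta$. Below this threshold, uniform estimation costs only a constant factor more than estimation at one point. The threshold is at least $4$, well beyond the value $2$ at which Dudley's entropy integral diverges. In particular, Gaussian and Matérn kernels on bounded Euclidean domains have minimax rate exactly $n^{-\beta/(2\beta+1)}$ over $\mathcal P$.

### 3.3 The Exact Rate of KuLSIF

We now ask how much of this gain is available to KuLSIF.

**Theorem 3.8.** *(a) Suppose Assumptions 3.1–3.4. With $\eta=n^{-\rho_K/\beta}$,*

$$\|\hat r_\eta-r_0\|_\infty=O_p(n^{-\rho_K}\log n)\quad\text{uniformly over }\mathcal P.$$

*(b) For the kernel of Theorem 3.7, there are pairs $(P_n,\Pi_n)\in\mathcal P$ and a constant $c$ such that*

$$\Pr\Big(\inf_{\eta>0}\|\hat r_\eta-r_0\|_\infty\ge n^{-\rho_K}(\log n)^{-c}\Big)\to1 .$$

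The proof is in Appendix B.3. The infimum is inside the probability, so (b) covers every tuning rule, including one that knows $r_0$. Comparing the formulas in (1) gives

$$\rho_K=\rho_*\quad\Longleftrightarrow\quad\gamma=\infty,\ \text{ or }\ \gamma\le2\text{ and }p\le2\beta .$$

The gap has two causes. When $2<\gamma<\infty$, one regularization parameter cannot serve all scales of (3). When $p>2\beta$, inverting $\hat C+\eta I$ creates small biases in many directions, and these can add up at a single point. The second effect already occurs on finite-dimensional domains.

**Corollary 3.9.** *Let $d\ge3$, $p=1$ and $2\beta<p_d:=\frac{d-2}{d+2}$. There is a kernel on $[0,1]^d$ with a Lipschitz feature map for which Theorem 3.8(b) holds with $\rho_K$ replaced by $2\beta/(2\beta+2+p_d)$. This is strictly smaller than the exponent $\rho_0$ that Algorithm 1 attains for the same kernel.*

These results also answer the question of Xu et al. about Kanamori et al. The latter assume that the unit ball of $\mathcal H$ has $L^2(P)$ bracketing entropy $O(\epsilon^{-2p})$ with $p<1$. Appendix A shows that Theorems 3.6–3.8 remain true with this hypothesis in place of Assumption 3.3. Thus, adding it to the source condition raises the infinity-norm exponent to exactly $\beta/(2\beta+1+p)$, and KuLSIF attains this exponent.

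## 4 Rates for a Fixed Kernel and Data Distribution

The preceding results are worst cases over $P$. We next fix $P$ and a kernel with $\kappa=1$, and drop Assumptions 3.3 and 3.4. For $N\ge1$, define

$$K_N=\big\{f=C^\beta g:\ \|g\|^2+N\,\mathbb E_P[f^2]\le1,\ \mathbb E_P[f]=0\big\},\qquad |v|_N=\sup_{f\in K_N}\langle v,f\rangle .$$

The set $K_N$ consists of smooth perturbations that are hard to detect from $N$ samples. Put $\varepsilon_0=\sup_z|\phi(z)|_n$. For $1\le j\le\log_2n$, let $\varepsilon_j$ be the infimal radius at which at most $\exp(2^j)$ balls of the seminorm $|\cdot|_{n2^{-j}}$ cover $\phi(\mathcal Z)$. Set $\Psi_n=\max_j\varepsilon_j$.

**Theorem 4.1.** *Consider all priors satisfying Assumption 3.2 for this $P$. Suppose that one of them has a ratio $r_*=C^\beta g_*$ with $\|g_*\|\le\zeta/2$ and $\inf r_*\ge\sigma>0$. Then $\Psi_n$ is a lower rate. Conversely, an estimator based on $P$ and the prior sample satisfies*

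$$\|\hat r-r_0\|_\infty\lesssim\Psi_n\log(en)$$

*with probability at least $1-\delta$. The constants depend only on $\zeta$, $\sigma$ and $\delta$.*

The proof is in Appendix B.4. The estimator again uses a separate regularization parameter at each scale of the chain.

## 5 Related Work on Uniform Convergence

Nguyen et al. (2023) obtain pointwise bounds for spectral density ratio estimators by assuming that all features lie in a common source set of $C$. That assumption restricts the pair $(k,P)$, and can give rates faster than the worst-case exponents (1). Liu et al. (2026) study $L^2$ rates for unbounded ratios. Holzmann and Meister (2026) obtain pointwise minimax rates over Hölder classes using local polynomials.

In regression, $\beta/(2\beta+1+p)$ is the known minimax exponent in RKHS norm (Blanchard and Mücke, 2018). Our endpoint $\gamma=\infty$ is its analogue. Uniform bounds for kernel regression appear in Fischer and Steinwart (2020), Chen et al. (2023), Tuo and Zou (2024), and arXiv:2612.09358. The last of these also uses the complexity of the kernel sections.

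Our methods draw on several existing ideas. Bartl and Mendelson (2025) combine chaining with robust estimates of each link for uniform mean estimation. We add regularization that depends on the scale, which produces the threshold $2+1/\beta$. Estimating a signal one linear functional at a time follows Donoho (1994) and Juditsky and Nemirovski (2020). Recursions like (2) are studied by Ying and Pontil (2008) and, for density ratios, by de la Concha et al. (2024). The bias in Theorem 3.8 is akin to the own-observation bias of series estimators (Newey and Robins, 2018).

## 6 Conclusion

The infinity-norm bound of Xu et al. is sharp under their hypotheses. It improves polynomially when the prior is sampled and the features have polynomial entropy. We determined the full extent of this improvement and the part of it that KuLSIF achieves.

Our lower bounds concern the weights in infinity norm, and the posterior embedding of IW-KBR may converge faster. It remains open to adapt to unknown $(\beta,p)$, and to attain the bound of Theorem 4.1 without knowing $P$. We also do not know whether the gap in Corollary 3.9 occurs for Matérn kernels.

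## References

- Artstein, S., Milman, V., and Szarek, S. Duality of metric entropy. *Annals of Mathematics*, 2004.
- Bartl, D. and Mendelson, S. Uniform mean estimation via generic chaining. arXiv:2502.15116, 2025.
- Blanchard, G. and Mücke, N. Optimal rates for regularization of statistical inverse learning problems. *Found. Comput. Math.*, 2018.
- Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford, 2013.
- Chen, H., Long, J., and Wu, L. The $L^\infty$ learnability of reproducing kernel Hilbert spaces. arXiv:2306.02833, 2023.
- de la Concha, A., Vayatis, N., and Kalogeratos, A. Online non-parametric likelihood-ratio estimation by Pearson-divergence functional minimization. *AISTATS*, 2024.
- Donoho, D. Statistical estimation and optimal recovery. *Annals of Statistics*, 1994.
- Fischer, S. and Steinwart, I. Sobolev norm learning rates for regularized least-squares algorithms. *JMLR*, 2020.
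- Fukumizu, K., Song, L., and Gretton, A. Kernel Bayes' rule: Bayesian inference with positive definite kernels. *JMLR*, 2013.
- Gizewski, E. et al. On a regularization of unsupervised domain adaptation in RKHS. *Appl. Comput. Harmon. Anal.*, 2022.
- Holzmann, H. and Meister, A. Local polynomial density ratio estimation. arXiv:2609.38412, 2026.
- Juditsky, A. and Nemirovski, A. On polyhedral estimation of signals via indirect observations. *Electron. J. Stat.*, 2020.
- Kanamori, T., Suzuki, T., and Sugiyama, M. Statistical analysis of kernel-based least-squares density-ratio estimation. *Machine Learning*, 2012.
- Liu, R.-R., Fan, J., Shi, L., and Guo, Z.-C. Unbounded density ratio estimation and its application to covariate shift adaptation. arXiv:2603.29725, 2026.
- Liu, R.-R. and Guo, Z.-C. Learning under target shift: Optimal density ratio estimation and importance-weighted regression. arXiv:2609.15785, 2026.
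- Minsker, S. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*, 2017.
- Newey, W. and Robins, J. Cross-fitting and fast remainder rates for semiparametric estimation. Preprint, 2018.
- Nguyen, D. H., Zellinger, W., and Pereverzyev, S. On regularized Radon–Nikodym differentiation. arXiv:2308.07887, 2023.
- *Sup-norm convergence rates of nonparametric least squares estimators via local perturbations.* arXiv:2612.09358, 2026.
- Tsybakov, A. *Introduction to Nonparametric Estimation*. Springer, 2009.
- Tuo, R. and Zou, L. Asymptotic theory for linear functionals of kernel ridge regression. arXiv:2403.04248, 2024.
- Xu, L., Chen, Y., Doucet, A., and Gretton, A. Importance weighting approach in kernel Bayes' rule. arXiv:2202.02474, 2022.
- Ying, Y. and Pontil, M. Online gradient descent learning algorithms. *Found. Comput. Math.*, 2008.

## A Hard Instances and Bracketing Entropy

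In this appendix, we construct the instances used in the lower bounds.

**The kernel:** We use $k(z,z')=1+\langle z,z'\rangle$ on subsets of the unit ball of $\ell_2$ that contain $0$ and a nonzero multiple of each basis vector $e_j$. The RKHS consists of the functions $a+\langle\theta,\cdot\rangle$, with squared norm $a^2+\|\theta\|^2$. We identify $\mathbb R^D$ with the span of $e_1,\dots,e_D$, and put

$$\bar e_D=D^{-1/2}(e_1+\dots+e_D),\qquad b_D=(\log_2D)^{-1/\gamma}.$$

The domain for Theorem 3.7 is

$$\mathcal Z_\gamma=\bigcup_{D=2,4,8,\dots}\Big(\{\pm b_De_1,\dots,\pm b_De_D,\pm b_D\bar e_D\}\cup\{z\in\mathbb R^D:\|z\|\le D^{-1/\gamma}\}\Big).$$

It contains $0$, $e_1$ and $e_2$.

To check Assumption 3.4, let $\gamma<\infty$ and $\epsilon<1$. One ball covers all points of norm at most $\epsilon$. Among the individually listed points, at most $2^{\epsilon^{-\gamma}+3}$ remain. The remaining Euclidean balls have $D<\epsilon^{-\gamma}$, so there are at most $\epsilon^{-\gamma}$ of them. Each has entropy at most

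$$D\log(3D^{-1/\gamma}/\epsilon)\le(\log3+1/\gamma)\epsilon^{-\gamma}.$$

Hence $H(\epsilon)\lesssim\epsilon^{-\gamma}$.

**The distributions:** A *design* is a distribution

$$P=(1-Dw)\delta_0+w\sum_{j=1}^D\delta_{be_j},\qquad\mu:=wb^2,\qquad Dw\le\tfrac14,\quad D\mu^p\le1,\quad\mu^\beta\le\tfrac12. \tag{4}$$

**Lemma A.1.** *Let $\theta\in\mathbb R^D$ satisfy $\sum_j\theta_j=0$ and $\|\theta\|\le\mu^\beta$, and put $r_\theta=1+\langle\theta,\cdot\rangle$. Then $r_\theta\ge1/2$, and $(P,r_\theta P)\in\mathcal P$ with $\zeta=2$ and $Q=3$.*

*Proof.* Clearly $r_\theta\ge1/2$ and $\mathbb E_P[r_\theta]=1$. The operator $C$ is supported on $\mathbb R\oplus\mathbb R^D$. For $f=a+\langle\vartheta,\cdot\rangle$ in this space, the inequality $(x+y)^2\ge y^2/2-x^2$ gives

$$\langle f,Cf\rangle=(1-Dw)a^2+w\sum_j(a+b\vartheta_j)^2\ge\tfrac12(a^2+\mu\|\vartheta\|^2).$$

The map $x\mapsto x^{-2\beta}$ reverses the operator order, because $2\beta\le1$. Therefore $\|C^{-\beta}r_\theta\|^2\le2(1+\mu^{-2\beta}\|\theta\|^2)\le4$.

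On $\{a=0\}$ the quadratic form equals $\mu\|\vartheta\|^2$. Thus one eigenvalue is at most $2$, and the other $D$ are at most $\mu$. Since $x/(x+\eta)\le(x/\eta)^p$, we get $\mathcal N(\eta)\le3\eta^{-p}$. ∎

Given a small $\mu$, the *maximal design* on $\mathcal Z_\gamma$ takes $b=b_D$, $w=\mu/b^2$, and the largest power of two $D$ allowed by (4). Then $D\asymp\mu^{-p}$, except that a power of $\log(1/\mu)$ is lost when $p=1$ and $\gamma<\infty$.

**Support:** Our proofs on $\mathcal Z_\gamma$ evaluate functions only on $\mathcal Z_\gamma\cap\mathbb R^D$, and use designs with $\mu\ge1/n$. One can mix into $P$, with weight $n^{-2}$, a symmetric distribution whose support is this set. The proof of Lemma A.1 then gives $\zeta=3$ and $Q=4$, and the law of the data changes by $O(1/n)$ in total variation. Hence these lower bounds also hold for the supremum over the support of $P$.

**Bracketing entropy:** Let $p<1$, and suppose the unit ball of $\mathcal H$ has $L^2(P)$ bracketing entropy $O(\epsilon^{-2p})$. Its image in $L^2(P)$ contains a $j$-dimensional ball of radius $\sqrt{\lambda_j}$, where $\lambda_j$ is the $j$th eigenvalue of $C$. Comparing volumes gives $j\lesssim\lambda_j^{-p}$, which implies Assumption 3.3. So the upper bounds apply.

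For the lower bounds, we check that the designs (4) satisfy the bracketing condition uniformly. Put $y=\mu/\epsilon^2$. Round $a$ to a grid of step $\epsilon$, and round $\theta_1,\dots,\theta_D$ towards zero on a grid of step $(Dy)^{-1/2}$. This gives brackets of $L^2(P)$ width at most $4\epsilon$.

The rounded slopes correspond to integer vectors of squared length at most $Dy$. For any $t>0$, there are at most $e^{tDy}(\sum_{i\in\mathbb Z}e^{-ti^2})^D$ of these. Take $t=1/y$ if $y\ge1$, and $t=\log(e/y)$ otherwise. The logarithm of the count is then $O(Dy^p)=O(\epsilon^{-2p})$. The intercept adds $O(\log(e/\epsilon))$, which also bounds the bracketing entropy of the two-point distributions in Proposition 3.5.

## B Proof of Theorems

We use the following standard results. The constants $c$, $c_1$ and $c_2$ are universal and positive, and the $X_i$ and $Y_i$ are i.i.d.

**(T1) Bernstein's inequality** (Boucheron et al., 2013). If $X$ is centered and $|X|\le B$, then for $q\ge2$,
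$$\Big\|\frac1n\sum_iX_i\Big\|_{L^q}\le c\Big(\sqrt{q\operatorname{Var}(X)/n}+Bq/n\Big).$$

**(T2) Symmetrization and the maximal inequality** (ibid.). For a finite class $F$,
$$\mathbb E\max_{f\in F}\Big|\frac1n\sum_if(X_i)-\mathbb Ef\Big|\le c\sqrt{\frac{\log(2|F|)}n}\ \mathbb E\max_{f\in F}\Big(\frac1n\sum_if(X_i)^2\Big)^{1/2}.$$

**(T3) Medians** (Hoeffding's inequality). If $M$ independent estimates are each within $\epsilon$ of a target with probability at least $3/4$, then their median is within $\epsilon$ with probability at least $1-e^{-M/8}$.

**(T4) Operator Bernstein inequality** (Minsker, 2017; see also Fischer and Steinwart, 2020). Let $Y$ be self-adjoint and Hilbert–Schmidt, with $\|Y\|\le B$ and $\mathbb EY^2\preceq V$. With $\ell=\log(2e\operatorname{tr}V/\|V\|)$,
$$\mathbb E\Big\|\frac1n\sum_iY_i-\mathbb EY\Big\|\le c\Big(\sqrt{\|V\|\ell/n}+B\ell/n\Big).$$

**(T5) Le Cam's and Fano's inequalities** (Tsybakov, 2009). Fix $P$, and take $M$ priors whose ratios are pairwise at least $2\epsilon$ apart in infinity norm. If $M=2$ and $n\chi^2(\Pi_1\|\Pi_2)\le1/2$, every estimator has error at least $\epsilon$ with probability at least $1/4$ under one of them. The same holds with probability $1/2$ if $M\ge16$ and some $\Pi_*$ satisfies $n\chi^2(\Pi_i\|\Pi_*)\le\frac14\log M$ for all $i$.

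**(T6) Duality of entropy** (Artstein et al., 2004). Let $W$ be a symmetric convex body in a Euclidean space with unit ball $\mathbb B$, and let $W^\circ$ be its polar. Write $\operatorname{cov}(U,U')$ for the least number of translates of $U'$ that cover $U$. Then
$$\log\operatorname{cov}(\mathbb B,c_1\epsilon W^\circ)\ge c_2\log\operatorname{cov}(W,\epsilon\mathbb B).$$

In the upper bounds we rescale to $\kappa=1$, which changes only constants. Then $1\le\|r_0\|_\infty\le\|r_0\|\le\zeta$ and $\zeta^{-2}\le\|C\|\le1$. Also, $\mathbb E_\Pi[h^2]\le\zeta\langle h,Ch\rangle$ for $h\in\mathcal H$. Truncation at zero cannot increase the error.

### B.1 Proof of Theorem 3.6

We first bound the error of (2) in a single direction.

**Lemma B.1.** *Let $N\le n$, $0<s\le1/2$ and $2\le q\le2n/N$. Put $R(v)=\mathbb E[\langle v,f_N-r_0\rangle^2\mid\hat m_\Pi]$. With constants depending only on $\zeta$,*

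$$\|R(v)\|_{L^{q/2}}\lesssim\big(s+(sN)^{-2\beta}\big)\|v\|^2,\qquad\mathbb E\|f_n-r_0\|^2\lesssim s\,\mathcal N\big(\tfrac1{sn}\big)+(sn)^{-2\beta}.$$

*Proof.* Put $g_t(x)=s\sum_{i=0}^{t-1}(1-sx)^i$. For $t\le N$ and $x\in[0,1]$, we have $0\le g_t(x)\le sN$ and $xg_t(x)=1-(1-sx)^t\le1$. The conditional mean of $f_t$ is

$$\bar f_t:=\mathbb E[f_t\mid\hat m_\Pi]=Cg_t(C)r_0+g_t(C)(\hat m_\Pi-m_\Pi).$$

The first term has norm at most $\zeta$. At $t=N$, it differs from $r_0$ by at most $\zeta\sup_xx^\beta e^{-sNx}\le\zeta(sN)^{-\beta}$.

Let $\|v\|\le1$. The function $h=g_t(C)v$ satisfies $\|h\|_\infty\le sN$ and $\mathbb E_\Pi[h^2]\le\zeta sN$. Since $qN\le2n$, (T1) gives

$$\|\langle v,g_t(C)(\hat m_\Pi-m_\Pi)\rangle\|_{L^q}\lesssim\sqrt s .$$

In particular, $\|\bar f_t(z)\|_{L^q}\le B$ for all $z$ and $t\le N$, where $B$ depends only on $\zeta$.

Next, with $h_i=(I-sC)^{t-i}v$,

$$\langle v,f_t-\bar f_t\rangle=-s\sum_{i=1}^t\Big(h_i(z_i)f_{i-1}(z_i)-\int h_if_{i-1}\,dP\Big).$$

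Given $\hat m_\Pi$, the summands are martingale differences. Thus $V_t(v):=\operatorname{Var}(\langle v,f_t\rangle\mid\hat m_\Pi)$ satisfies

$$V_t(v)\le s^2\sum_{i=1}^t\int h_i(z)^2\big(\bar f_{i-1}(z)^2+V_{i-1}(\phi(z))\big)\,dP(z).$$

Moreover, $s\sum_i\int h_i^2\,dP\le\langle v,Cg_t(C)v\rangle\le1$. Put $W_t=\sup_{\|v\|\le1}\|V_t(v)\|_{L^{q/2}}$. Minkowski's inequality gives

$$W_t\le s\Big(B^2+\max_{i<t}W_i\Big).$$

Since $W_0=0$ and $s\le1/2$, induction yields $W_t\le2sB^2$. The first claim follows from $R(v)=V_N(v)+\langle v,\bar f_N-r_0\rangle^2$.

For the second claim, take $N=n$ and $q=2$. The same bounds give $\mathbb EV_n(v)\lesssim s\langle v,Cg_n(C)v\rangle$. Also,

$$\mathbb E\langle v,g_n(C)(\hat m_\Pi-m_\Pi)\rangle^2\le\frac\zeta n\langle v,Cg_n(C)^2v\rangle\le\zeta s\langle v,Cg_n(C)v\rangle .$$

Sum over an orthonormal basis, and use $xg_n(x)\le\min(1,snx)\le2x/(x+\frac1{sn})$. ∎

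*Proof of Theorem 3.6.* Choose

$$J=\Big\lfloor\frac{p\log_2n}{\gamma(2\beta+1+p)}\Big\rfloor,\qquad M_j=\big\lceil8\big(2A2^{j\gamma}+j+\log\tfrac4\delta\big)\big\rceil,\qquad s_*=\tfrac12n^{-\frac{2\beta+p}{2\beta+1+p}}. \tag{5}$$

By Lemma B.1 and Markov's inequality, $\|f^*-r_0\|\lesssim n^{-\beta/(2\beta+1+p)}$ with probability at least $1-\delta/2$. This settles $\gamma=\infty$, where $J=0$.

For finite $\gamma$, we have $M_j\lesssim2^{j\gamma}$ and $M_J=o(n)$. Level $j$ has at most $\exp(2A2^{j\gamma})$ links, each of norm at most $3\cdot2^{-j}$.

Fix one link $v$, and apply Lemma B.1 with $N=N_j$ and $q=M_j$. Outside an event of probability $e^{-M_j}$,

$$R(v)\le e^2\|R(v)\|_{L^{q/2}}\lesssim4^{-j}N_j^{-2\rho_0}.$$

The blocks are independent given $\hat m_\Pi$. By Chebyshev's inequality and (T3), the median therefore has error $\lesssim2^{-j}N_j^{-\rho_0}$, except with total probability $2e^{-M_j/8}$. The sum of these probabilities over all links and levels is at most $\delta/2$.

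By (3), with probability at least $1-\delta$,

$$\|\hat r-r_0\|_\infty\lesssim n^{-\rho_0}\sum_{j=1}^J2^{-j(1-\gamma\rho_0)}+2^{-J}n^{-\frac\beta{2\beta+1+p}}.$$

The final term and the term $j=J$ both have order $n^{-(\beta+p/\gamma)/(2\beta+1+p)}$. The geometric sum is dominated by its first term if $\gamma\rho_0<1$, and by its last if $\gamma\rho_0>1$. If $\gamma\rho_0=1$, it has $O(\log n)$ equal terms. ∎

### B.2 Proof of Proposition 3.5 and Theorem 3.7

*Proof of Proposition 3.5.* Let $P=(1-w)\delta_z+w\delta_{z'}$ with $w$ small. For $t\in\{0,w^\beta\}$, let $r^t$ be the nonnegative function $\phi(z)+t\phi(z')$, normalized to have $P$-mean one. The normalizing constant is at least $k(z,z)/2$.

The form of $C$ gives $\|C^{-1/2}\phi(z)\|\le\sqrt2$ and $\|C^{-1/2}\phi(z')\|\le w^{-1/2}$. Hölder's inequality gives $\|C^{-\beta}v\|\le\|C^{-1/2}v\|^{2\beta}\|v\|^{1-2\beta}$, and hence $\|C^{-\beta}r^t\|\lesssim1$. Since $C$ has rank two, both pairs belong to $\mathcal P$.

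The quotient $\omega(t)=r^t(z')/r^t(z)$ is positive at $t=0$. Its derivative there is

$$\frac{k(z,z)k(z',z')-k(z,z')^2}{k(z,z)^2}>0.$$

Since $r^t(z')=\omega(t)/(1-w+w\omega(t))$, the two ratios differ at $z'$ by some $\Delta\asymp w^\beta$. The two priors differ by $w\Delta(\delta_{z'}-\delta_z)$. Thus their embeddings are $O(w^{1+\beta})$ apart, and their $\chi^2$ divergence is $O(w^{1+2\beta})$.

For (a), take $w^{1+\beta}$ to be a small multiple of $n^{-\alpha}$. The same vector is then an admissible embedding for both priors, so the two problems are indistinguishable. For (b), take $w^{1+2\beta}$ to be a small multiple of $1/n$ and apply (T5). ∎

*Proof of Theorem 3.7.* Proposition 3.5(b) applies with $z=0$ and $z'=e_1$. It gives the first exponent in $\rho_*$.

For the second, take the maximal design with $\mu=n^{-1/(2\beta+1+p)}$. Put $\epsilon=\frac18\sqrt{D/(n\mu)}$, which is at most $\mu^\beta$. For $\omega\in\{\pm1\}^{D/2}$, let

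$$\theta^\omega=\epsilon D^{-1/2}\sum_i\omega_i(e_{2i-1}-e_{2i}).$$

Lemma A.1 applies to each $\theta^\omega$. The Varshamov–Gilbert bound gives at least $e^{D/16}$ sign vectors at pairwise Hamming distance at least $D/8$. Their slopes are pairwise at least $\epsilon$ apart. Since $\mathcal Z_\gamma$ contains the ball of radius $D^{-1/\gamma}$ in $\mathbb R^D$, their ratios are at least $D^{-1/\gamma}\epsilon$ apart in infinity norm.

Finally, $n\chi^2(r_{\theta^\omega}P\|P)=n\mu\epsilon^2=D/64$. By (T5), $D^{-1/\gamma}\epsilon$ is a lower rate. Substituting the size of $D$ gives the second exponent, with the stated logarithmic exception. ∎

### B.3 Proof of Theorem 3.8 and Corollary 3.9

*Proof of Theorem 3.8(a).* Let $r_\eta=C_\eta^{-1}m_\Pi$. As in Xu et al., spectral calculus gives $\|r_\eta\|\le\zeta$ and $\|r_\eta-r_0\|\le\zeta\eta^\beta$. Define

$$\xi=\hat m_\Pi-m_\Pi-(\hat C-C)r_\eta,\qquad G=C_\eta^{-1/2}(\hat C-C)C_\eta^{-1/2}.$$

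Then

$$\tilde r_\eta-r_\eta=(\hat C+\eta I)^{-1}\xi=C_\eta^{-1}\xi-C_\eta^{-1/2}G(I+G)^{-1}C_\eta^{-1/2}\xi. \tag{6}$$

Define $G'$ like $G$, with $\hat C-C$ replaced by the covariance error of the prior sample. Apply (T4) to $Y=C_\eta^{-1/2}(\phi\otimes\phi)C_\eta^{-1/2}$, with $B=1/\eta$ and $V=\zeta\eta^{-1}CC_\eta^{-1}$. Here $\operatorname{tr}V/\|V\|\lesssim1/\eta\le n$, and $n\eta$ grows polynomially. Therefore

$$\mathbb E\|G\|+\mathbb E\|G'\|\lesssim\sqrt{\log n/(n\eta)}\to0.$$

A variance calculation gives $\mathbb E\|C_\eta^{-1/2}\xi\|^2\le(\zeta+\zeta^2)\mathcal N(\eta)/n$. Hence the last term of (6) has RKHS norm $O_p(\sqrt{\log n}\,\eta^{-1-p/2}/n)$.

For the first term of (6), put $h=C_\eta^{-1}v$. Then $\langle v,C_\eta^{-1}\xi\rangle$ is the difference of the centered averages of $h(u_i)$ and $h(z_i)r_\eta(z_i)$. For all $v$ simultaneously,

$$\frac1n\sum_i\big(h(u_i)^2+h(z_i)^2r_\eta(z_i)^2\big)\lesssim(1+\|G\|+\|G'\|)\frac{\|v\|^2}\eta .$$

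Use (3) with $J=\lfloor(p/\gamma)\log_2(1/\eta)\rfloor$. Apply (T2) to the links at each level, and Cauchy–Schwarz to the remainder. This yields

$$\mathbb E\|C_\eta^{-1}\xi\|_\infty\lesssim\frac1{\sqrt{n\eta}}\Big(\sum_{j=1}^J2^{-j(1-\gamma/2)}+2^{-J}\eta^{-p/2}\Big)\lesssim\frac{\eta^{-p(1/2-1/\gamma)_+}\log n}{\sqrt{n\eta}}.$$

For $\eta=n^{-\rho_K/\beta}$, both terms of (6) are thus $O_p(\eta^\beta\log n)$ in infinity norm. ∎

For the lower bound, we solve the KuLSIF equations on the designs (4).

**Lemma B.2.** *Take a sequence of designs with $D\to\infty$, $n\mu^{2\beta+1}\to\infty$, and $\mu\le n^{-c}$ for some $c>0$. Let $r_0=r_{\theta^*}$ with $\theta^*=\frac12\mu^\beta(e_1-e_2)$, and write $\tilde r_\eta=a+\langle\theta,\cdot\rangle$. With probability tending to one, the following hold simultaneously for all $\eta>0$ for which $|a-1|\le1$.*

*(i) If $\eta\ge4\mu$, then $\max_{j=1,2}|\theta_j-\theta_j^*|\ge\mu^\beta/4$.*

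*(ii) If $\eta\le4\mu$, then $\|\theta-\theta^*\|\ge\frac17\sqrt{D/(n\mu)}$.*

*(iii) If $\eta\le4\mu$ and $nw=o(D)$, then $|\langle\theta-\theta^*,\bar e_D\rangle|\ge b\sqrt D/(100n\mu)$.*

*Proof.* Put $L=nw$, so that $b^2L=n\mu$. For large $n$ we have $L\ge\mu^{-2\beta}$, so $L$ grows polynomially and $D\le n$.

Write the empirical masses of $be_j$ in the two samples as $w(1+x_j)$ and $w(1+y_j)$. Let $\hat P_0$ be the empirical mass of $0$ in the first sample. Put $\tau=1+\eta/\mu$ and $S=\frac bD\sum_j\theta_j$. We have $\theta\in\mathbb R^D$, and the $j$th normal equation is

$$(\tau+x_j)\,b\theta_j=y_j-x_j-(a-1)(1+x_j). \tag{7}$$

The equation for the intercept is $(1+\eta)a+w\sum_j(1+x_j)b\theta_j=1$. Substituting (7) gives

$$(\hat P_0+\eta)(a-1)=-\eta-w\sum_j(y_j-x_j)+(\tau-1)DwS. \tag{8}$$

*Statistics of the counts.* None of the following statistics depends on $\eta$, so the resulting error terms are uniform in $\eta$.

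Bernstein's inequality bounds all $|x_j|$ and $|y_j-b\theta_j^*|$ simultaneously by $O_p(\sqrt{\log n/L})$. For $j=1,2$, they are $O_p(L^{-1/2})=o_p(b\mu^\beta)$. We may assume $\max_j|x_j|\le1/2$, which implies $\hat P_0\ge1/2$.

Let $x$ and $y$ denote the vectors of coordinates $3,\dots,D$, and let bars denote averages over these coordinates. The two vectors are independent, identically distributed and centered, with covariance at most $I/L$. We have

$$\bar x,\ \bar y=O_p\big((DL)^{-1/2}\big),\qquad\overline{xy}=o_p(1/L),\qquad\overline{x^2},\ \overline{y^2}=\frac{1+o_p(1)}L. \tag{9}$$

The first two statements follow from the covariance bound. For the last, $\mathbb E\|x\|^2=(D-2)(1-w)/L$. Expand $\|x\|^2$ over pairs of observations. The diagonal part has variance at most $2D/L^3$, and the off-diagonal part has variance at most $2D/L^2$. Chebyshev's inequality now applies.

*Part (i).* Here $\tau\ge5$, so $\tau+x_j\ge4$. The map $t\mapsto(1+t)/(\tau+t)$ is 1-Lipschitz on $[-1/2,1/2]$. Hence (7) gives

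$$b|\theta_1-\theta_2|\le\tfrac14\big(|y_1-x_1|+|y_2-x_2|\big)+|x_1-x_2|\le\big(\tfrac14+o_p(1)\big)b\mu^\beta .$$

Since $\theta_1^*-\theta_2^*=\mu^\beta$, the claim follows.

*Part (ii).* Here $0<\tau+x_j\le6$, and the right side of (7) equals $y_j-ax_j-(a-1)$. Take the inner product over $j\ge3$ with $y^\circ=y-\bar y\mathbf 1$, which removes the constant. Since $\theta_j^*=0$ for $j\ge3$, (9) gives

$$6b\|\theta-\theta^*\|\ge\frac{\langle y^\circ,y-ax\rangle}{\|y^\circ\|}=(1+o_p(1))\sqrt{D/L}.$$

*Part (iii).* Here $1<\tau\le5$ and $L=o(D)$. We use the identity

$$\frac{y_j-x_j}{\tau+x_j}=\frac{y_j-x_j}\tau+\frac{x_j^2-x_jy_j}{\tau^2}+\frac{(y_j-x_j)x_j^2}{\tau^2(\tau+x_j)}.$$

Average it over $j\le D$. The indices $j=1,2$ contribute $O_p(1/D)=o_p(1/L)$. For the other indices, the last term is uniformly $O_p((\log n/L)^{3/2})=o_p(1/L)$. By (9),

$$\frac1D\sum_j\frac{y_j-x_j}{\tau+x_j}\ge\frac{1-o_p(1)}{25L}. \tag{10}$$

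It remains to check that the intercept cannot cancel this bias. The sum $w\sum_j(y_j-x_j)$ is centered, with variance at most $2Dw/n\le1/(8DL)$. It is therefore $o_p(1/L)$. Since $(\tau-1)Dw\le1$, equation (8) gives

$$a-1\le2|S|+o_p(1/L).$$

Divide (7) by $\tau+x_j$ and average over $j$. The factors $(1+x_j)/(\tau+x_j)$ lie in $(0,1)$, so (10) gives

$$S\ge\frac{1-o_p(1)}{25L}-2|S|.$$

Thus $|S|\ge1/(100L)$ with probability tending to one. Finally, $\langle\theta-\theta^*,\bar e_D\rangle=\sqrt D\,S/b$. ∎

*Proof of Theorem 3.8(b).* Put $E=\|\tilde r_\eta-r_0\|_\infty$. Since $r_0\ge1/2$, the truncated estimator has error at least $\min(E,1/2)$. Evaluation at $0$ gives $|a-1|\le E$, so we may assume $|a-1|\le1$. Also, $|\langle\theta-\theta^*,z\rangle|\le2E$ for every $z\in\mathcal Z_\gamma$.

If $\eta\ge4\mu$, part (i) of Lemma B.2 gives $E\gtrsim\mu^\beta$. If $\eta\le4\mu$, parts (ii) and (iii) give, respectively,

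$$E\gtrsim\frac{D^{1/2-1/\gamma}}{\sqrt{n\mu}},\qquad\text{and}\qquad E\gtrsim\frac{b_D^2\sqrt D}{n\mu}\quad\text{when }nw=o(D). \tag{11}$$

We make three choices, each of which satisfies the hypotheses of the lemma.

1. Take a power of two $D\asymp\log n$, with $b=b_D$ and $\mu=(D/n)^{1/(2\beta+1)}$. The first bound in (11) is $\approx\mu^\beta\approx n^{-\rho_0}$.
2. If $\gamma>2$, take the maximal design with $\mu=n^{-1/(2\beta+1+p(1-2/\gamma))}$. The first bound in (11) is $\approx\mu^\beta$.
3. If $p>2\beta$, take the maximal design with $\mu=n^{-1/(\beta+1+p/2)}$. Then $nw/D\approx\mu^{p/2-\beta}\to0$, and the second bound in (11) is $\approx\mu^\beta$.

The largest available value of $\mu^\beta$ is $\approx n^{-\rho_K}$. ∎

*Proof of Corollary 3.9.* Place disjoint cubes of side $\ell^{-2}/2$, for $\ell\ge1$, inside $[0,1]^d$. In cube $\ell$, with $D=2^\ell$, place one ball of radius $\ell^{-2}/8$ and $D$ balls of radius $b=\ell^{-2}D^{-1/d}/16$, all with disjoint interiors. Label the first ball by $\bar e_D$ and the others by $e_1,\dots,e_D$.

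Inside a ball, let $\psi(x)$ be its label multiplied by the distance from $x$ to its boundary. Put $\psi=0$ elsewhere. Then $\psi$ is Lipschitz, and we take $k(x,x')=1+\langle\psi(x),\psi(x')\rangle$. The image of $\psi$ contains $0$, fixed multiples of $e_1$ and $e_2$, the points $be_j$, and $\ell^{-2}\bar e_D/8$. Thus Lemmas A.1 and B.2 apply.

Take $\mu=n^{-1/(\beta+1+p_d/2)}$ and $w=\mu/b^2$, with the largest $D$ allowed by (4). Then $D\approx\mu^{-d/(d+2)}$ and $b\sqrt D\approx\mu^{-p_d/2}$. Since $2\beta<p_d$, we have $n\mu^{2\beta+1}\to\infty$ and $nw/D\approx\mu^{p_d/2-\beta}\to0$. As in the preceding proof, parts (i) and (iii) give, for every $\eta$, an error of order at least

$$\min\Big\{\mu^\beta,\ \frac{\ell^{-2}b\sqrt D}{n\mu}\Big\}\approx\mu^\beta=n^{-\frac{2\beta}{2\beta+2+p_d}}.$$

This proves the corollary. ∎

### B.4 Proof of Theorem 4.1

Put $S_N=C^\beta(I+NC^{1+2\beta})^{-1/2}$. Then $K_N=\{S_Nx:\|x\|\le1,\ x\perp S_Nm_P\}$. It follows that

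$$|v|_N=\min_{t\in\mathbb R}\|S_N(v-tm_P)\|,\qquad|v|_{N'}\le|v|_N\le\sqrt{N'/N}\,|v|_{N'}\quad\text{for }N\le N'. \tag{12}$$

*Upper bound.* Given $v$ and an integer $N$, let $t$ attain the minimum in (12), and put $v'=v-tm_P$. Since $\langle m_P,r_0\rangle=1$, we have $\langle v,r_0\rangle=t+\langle v',r_0\rangle$. Estimate this from a block of $N$ prior samples by

$$t+\frac1N\sum_i\langle v',C_\eta^{-1}\phi(u_i)\rangle,\qquad\eta=N^{-1/(2\beta+1)}.$$

The bias is at most $\zeta\|\eta C_\eta^{-1}C^\beta v'\|$. The variance is at most $\zeta N^{-1}\|C^{1/2}C_\eta^{-1}v'\|^2$. For $y\ge0$ and $\beta\le1/2$,

$$\frac{\max(y^{2\beta},y)}{(1+y)^2}\le\frac{y^{2\beta}}{1+y^{1+2\beta}}.$$

Applying this to the eigenvalues of $C/\eta$ bounds the mean squared error by $2\zeta^2|v|_N^2$.

If $\Psi_n=0$, this recovers $r_0$ exactly. Otherwise, form the chain (3) from the covers defining $\varepsilon_j$, taken with radius $2\Psi_n$. Put $M_j=\lceil8(2^{j+1}+j+\log(1/\delta))\rceil$. Let $J$ be the largest index with $M_J\le n$, or $0$ if there is none.

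Level $j$ has at most $\exp(2^{j+1})$ links. Since $N_j=\lfloor n/M_j\rfloor\asymp n2^{-j}$, (12) gives $|v_j(z)|_{N_j}\lesssim\Psi_n$. Estimate each link by the median over $M_j$ blocks. By (T3) and a union bound, all these errors are $\lesssim\Psi_n$ with probability at least $1-\delta$.

Estimate the remainder $v=\phi(z)-\pi_J(z)$ by the value $t$ from (12) with $N=1$. The error is at most $\zeta\|C^\beta v'\|\le\sqrt2\,\zeta|v|_1$. This is $\lesssim\Psi_n$, because $n2^{-J}\lesssim1$. Adding the $J+1$ errors proves the upper bound.

*Lower bound.* Let $N=n2^{-j}$, and let $c_0\le\min(\zeta,\sigma)/2$ be a small positive constant. Every $f\in K_N$ has $\|f\|_\infty\le1$ and mean zero. Hence $r_*+c_0f$ satisfies Assumption 3.2, and

$$n\chi^2\big((r_*+c_0f)P\,\|\,r_*P\big)\le c_0^22^j/\sigma. \tag{13}$$

For $j=0$, choose $f$ with $\|f\|_\infty\ge\varepsilon_0/2$. The two-point form of (T5) forces an error of order $\varepsilon_0$. By (12), $\varepsilon_j\le2^{j/2}\varepsilon_0$, so this also handles all $j$ below any universal constant.

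For larger $j$ with $\varepsilon_j>0$, choose a finite set $T\subset\phi(\mathcal Z)$ of more than $\exp(2^j)$ points whose pairwise $|\cdot|_N$-distances exceed $\varepsilon_j/2$. Let $\Lambda$ be the projection onto $(S_Nm_P)^\perp$ followed by $S_N$. Then $\Lambda$ maps the unit ball onto $K_N$, and $|v|_N=\|\Lambda^*v\|$.

Let $W$ be the symmetric convex hull of $\Lambda^*T$, viewed in its linear span. We have $\log\operatorname{cov}(W,\frac14\varepsilon_j\mathbb B)\ge2^j$. By (T6), there are at least $\exp(c_22^j)$ points $x\in\mathbb B$ such that any two satisfy

$$\max_{v\in T}|\langle v,\Lambda(x-x')\rangle|\ge c_1\varepsilon_j/4 .$$

The ratios $r_*+c_0\Lambda x$ are therefore pairwise at least $c_0c_1\varepsilon_j/4$ apart in infinity norm. Take $c_0^2\le c_2\sigma/4$. For $c_22^j\ge\log16$, (13) and Fano's inequality in (T5) force an error of order $\varepsilon_j$. Maximizing over $j$ completes the proof. ∎
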